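# Modified Center Methods without Nondegeneracy (Sharp Threshold and Rates)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modified Center Method (MCM) of R. Polyak alternates minimization of a Modified Interior Distance Function (MIDF) with an update of the Lagrange multipliers, while the center $y$ and the barrier parameter $k$ stay fixed. Its convergence was known for nondegenerate problems, for $k$ above an unspecified level, and for starting multipliers in a restricted domain.

We consider any convex program with a nonempty bounded solution set and a strictly feasible, nonoptimal center. We prove that the multipliers converge to a dual solution from every positive start with $\sum u_i^0<k$, provided that
$$k>\frac{f_0(y)-f^*}{\min_i f_i(y)}+\max_{u^*}\sum u_i^*,$$
where the maximum is over the dual solutions. Averages of the primal iterates approach the solution set. For no pair of positive values of the two summands can this threshold be lowered.

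If the gradients are locally Lipschitz, the multiplier error after $s$ steps is $O(1/s)$, and it decreases R-linearly if and only if a strictly complementary solution exists. Under strict complementarity and a second order condition, Polyak's primal-dual estimate with ratio $O(1/k)$ holds without linear independence of the active gradients.

## 1. Introduction

The method of centers goes back to P. Huard [Huar67]. R. Polyak [Pol97] supplied Huard's distance function with Lagrange multipliers and a barrier parameter, and obtained a method in which the center need not move. His Basic Theorem ([Pol97], Theorem 2) states that one step $u\to(\hat x,\hat u)$ satisfies
$$\max\{\|\hat x-x^*\|,\|\hat u-u^*\|\}\le c\,k^{-1}\Delta^*\|u-u^*\|,\qquad \Delta^*=f_0(y)-f_0(x^*).\tag{1.1}$$
It assumes linearly independent active gradients, strict complementarity and second order sufficiency. It also requires $k\ge k_0\Delta^*+\sum u_i^*$ and $\|u-u^*\|\le\delta k/\Delta^*$, with an unspecified large $k_0$ and small $\delta$. The first open question in [Pol97] is how the MCM behaves on degenerate problems.

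More is known about the related Modified Barrier Function (MBF) method [Pol92]. It is an entropy-like proximal method for the dual problem, and this yields convergence without nondegeneracy [JenP94], [IusST94], [PolT97]. For linear programs, linear rates of such methods were found in [TseB93], [IusT95], [Pow95]. In [Pol17] Polyak returned to fixed centers and proved convergence in value under minimal assumptions. To do so he replaced the MIDF by a different function, the MBF of a problem with transformed objective. The linear rate there still requires nondegeneracy.

For entropic first order methods, Azizian, Iutzeler, Malick and Mertikopoulos [AzIMM22] described the contrast between linear and $O(1/s)$ rates at isolated solutions satisfying a second order condition. Chen and So [ChenS26] obtained linear rates from strict complementarity and a Łojasiewicz inequality. For the quadratic Augmented Lagrangian, linear independence was removed from the local theory by Fernández and Solodov [FerS12].

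These results do not cover the MCM, which is not a proximal method for the dual function. It can cycle on a linear program in one variable, and it can produce multipliers for which the next step does not exist. So the basic question is: **how large must the barrier parameter be for the MCM to work on every convex program and from every start?**

We answer this question and then examine each hypothesis of the Basic Theorem.

* For convergence, $k>k_0\Delta^*+\max\sum u_i^*$ with $k_0=1/\min_if_i(y)$ suffices. Neither smoothness, nor nondegeneracy, nor closeness of $u^0$ to a solution is needed (Theorem 1). The threshold is sharp (Examples 1 and 2).
* Under strict complementarity and a second order condition, (1.1) holds with distances to the dual solution set, without linear independence (Theorem 2).
* For data with locally Lipschitz gradients and $k$ above the threshold, strict complementarity alone is necessary and sufficient for a linear rate of the multipliers (Theorem 3).

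The main new tool is an inequality linking two consecutive steps (Lemma 1). The use of the Kullback–Leibler distance to a dual solution as a merit function comes from the proximal literature cited above.

Sections 2 and 3 give the assumptions and the properties of one step. Sections 4–6 contain the three theorems, and Section 7 the examples. Two error bounds are proved in the Appendix.

## 2. Problem Formulation and Basic Assumptions

We consider the problem
$$f^*=\min\{f_0(x):\ f_i(x)\ge0,\ i=1,\dots,m\}.\tag{2.1}$$
The following two assumptions hold throughout.

**A1.** The functions $f_0,-f_1,\dots,-f_m:\mathbb R^n\to\mathbb R$ are convex, and the solution set $X^*$ is nonempty and bounded.

**A2.** The center $y$ satisfies $\tau=\min_{1\le i\le m}f_i(y)>0$ and $\Delta^*=f_0(y)-f^*>0$.

By A1 every set $\{f_0\le\alpha,\ f_i\ge-\beta,\ i=1,\dots,m\}$ is bounded, because when nonempty it has the same recession cone as $X^*$.

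We use the Euclidean norm $\|\cdot\|$ in $\mathbb R^n$. For vectors indexed by constraints we use $|v|=\sum|v_i|$, and $v_I$ denotes a subvector. The letter $C$ stands for positive constants that may change from line to line.

Let $f=(f_1,\dots,f_m)$ and $L(x,\lambda)=f_0(x)-(\lambda,f(x))$. For $\lambda\ge0$ the dual gap is
$$E(\lambda)=f^*-\inf_xL(x,\lambda)\ge0.$$
It is lower semicontinuous. By the Slater condition in A2, the dual solution set $U^*=\{q\ge0:E(q)=0\}$ is nonempty, convex and compact. From $f^*\le L(y,q)$ we get
$$\varrho:=\max_{q\in U^*}|q|\le\Delta^*/\tau.\tag{2.2}$$

We split the constraints into three sets:
$$B=\{i:q_i>0\text{ for some }q\in U^*\},\qquad N=\{i:f_i(x)>0\text{ for some }x\in X^*\},$$
and the set $J$ of the remaining indices. By averaging, some $q^\circ\in U^*$ is positive on all of $B$, and at some point of $X^*$ all $f_i$, $i\in N$, are positive. So a *strictly complementary* solution exists exactly when $J=\emptyset$.

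The next two assumptions are used only where stated.

**A3.** All $f_i$, $0\le i\le m$, have locally Lipschitz gradients.

**A4.** All $f_i$ are $C^2$, and there is $x^*\in X^*$ such that $(L''_{xx}(x^*,q)z,z)>0$ for all $q\in U^*$ and all nonzero $z\in Z=\{z:f_i'(x^*)z=0,\ i\in B\}$.

The nondegeneracy conditions of [Pol97] amount to A4, $J=\emptyset$ and linear independence of the active gradients.

For $q\ge0$ and $u>0$ let $D(q,u)=\sum[q_i\ln(q_i/u_i)-q_i+u_i]$. We recall its standard properties. For scalars,
$$D(\alpha,\beta)=(\alpha-\beta)^2\int_0^1\frac{z\,dz}{(1-z)\alpha+z\beta}.$$
So $D(\alpha,\beta)$ does not increase when the same positive number is added to both arguments. Also
$$\frac{(\alpha-\beta)^2}{2\max(\alpha,\beta)}\le D(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{2\min(\alpha,\beta)},\qquad(\sqrt\alpha-\sqrt\beta)^2\le D(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\beta}.\tag{2.3}$$
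For vectors, the log-sum and Cauchy–Schwarz inequalities give
$$D(|q|,|u|)\le D(q,u),\qquad|q-u|^2\le2(|q|+|u|)D(q,u).\tag{2.4}$$
For probability vectors, Pinsker's inequality gives $|q-u|^2\le2D(q,u)$.

We also need two error bounds of a familiar type (cf. [Hof52], [HagG99]). They are proved in the Appendix.

**Assertion 1.** *Under A3, on any bounded set of $\lambda\ge0$,*
$$\operatorname{dist}(\lambda,U^*)^2+|\lambda_N|\le CE(\lambda).$$

**Assertion 2.** *Under A4 we have $X^*=\{x^*\}$. On any bounded set of pairs $(x,\lambda)$ with $\lambda\ge0$ and $L'_x(x,\lambda)=0$,*
$$\|x-x^*\|+\operatorname{dist}(\lambda,U^*)\le C\,(|f_B(x)|+|\lambda_{N\cup J}|).$$

## 3. Modified Center Method

Put $\Delta(x)=f_0(y)-f_0(x)$, $g_0=\Delta$ and $g_i=\Delta+kf_i$. Let $\Omega_k$ be the set where all of $g_0,\dots,g_m$ are positive. With weights $w_0=1-|u|/k$ and $w_i=u_i/k$, the MIDF of [Pol97] is
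$$F(x,u)=-\sum_{i=0}^mw_i\ln g_i(x),\qquad x\in\Omega_k.$$

We call $u$ *admissible* if $u>0$ and $|u|<k$. If $|u|>k$, then $F(x,u)\to-\infty$ as $x$ moves from $X^*$ to $y$ along a segment, and no minimizer exists.

One step of the MCM is
$$\hat x\in\operatorname*{Argmin}_{x\in\Omega_k}F(x,u),\qquad\hat u_i=\frac{u_i}{1+\xi_i},\qquad\text{where }\ \xi_i=\frac{kf_i(\hat x)}{\hat\Delta}>-1,\quad\hat\Delta=\Delta(\hat x).\tag{3.1}$$
Any minimizer may be chosen. With the step we associate
$$t=\frac{|\hat u|-|u|}{k},\qquad r=1+t,\qquad\lambda=\frac{\hat u}{r},\qquad p=\Big(\frac{w_0}{r},\frac{\lambda}{k}\Big).\tag{3.2}$$
For admissible $u$ we have $r>w_0>0$. Both $w$ and $p$ are probability vectors, with $w_0/p_0=r$ and $w_i/p_i=r(1+\xi_i)$.

**Proposition 1.** *Let $k>\min_{U^*}|q|$ and let $u$ be admissible. Then $\Omega_k$ is bounded, $\hat x$ exists, and the following hold for every $q\in U^*$.*

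**P1.** *For all $x\in\mathbb R^n$ we have $r\Delta(x)+(\hat u,f(x))\le\hat\Delta$, with equality at $\hat x$. Hence $\hat x$ minimizes $L(\cdot,\lambda)$, and $\hat\Delta=r(\Delta^*+E(\lambda))$.*

**P2.** *$\tau|\hat u|\le\hat\Delta$ and $(1-|q|/k)\hat\Delta\le\Delta^*$.*

**P3.** *$k^{-1}(q,\xi)\le\Delta^*/\hat\Delta-1=-t/r-E(\lambda)/\hat\Delta$.*

**P4.** *$D(q,\hat u)-D(q,u)=kt+\sum q_i\ln(1+\xi_i)\le kt^2/r-kE(\lambda)/\hat\Delta$.*

**P5.** *If $|q|<k$ and $\tilde q=(1-|q|/k,\ q/k)$, then $D(\tilde q,p)\le D(\tilde q,w)$.*

*Proof.* The inequality $L(x,q)\ge f^*$ reads
$$\Delta(x)+(q,f(x))\le\Delta^*.\tag{3.3}$$
On $\Omega_k$ we have $f_i>-\Delta/k$, so $(1-|q|/k)\Delta\le\Delta^*$. Choosing $|q|<k$, we see that $f_0$ and all $-f_i$ are bounded above on $\Omega_k$. Thus $\Omega_k$ is bounded. It is open and contains $X^*$, and $F\to\infty$ at its boundary. So $\hat x$ exists.

By concavity, $g_i(\hat x+\alpha(x-\hat x))\ge g_i(\hat x)+\alpha(g_i(x)-g_i(\hat x))$ for $0<\alpha<1$. Using the minimality of $\hat x$ and letting $\alpha\to0$, we obtain
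$$\sum_{i=0}^mw_i\,\frac{g_i(x)}{g_i(\hat x)}\le1\qquad\text{for all }x.\tag{3.4}$$
Multiplication by $\hat\Delta$ gives P1. Taking $x=y$ in P1 completes P2, and taking $x=\hat x$ in (3.3) gives P3.

Property P4 follows from $\ln(1+\xi_i)\le\xi_i$, P3 and $t-t/r=t^2/r$. Finally, P3 gives $\sum_{i=0}^m\tilde q_iw_i/p_i=r(1+(q,\xi)/k)\le1$. By Jensen's inequality $\sum\tilde q_i\ln(w_i/p_i)\le0$, which is P5. ∎

Next we consider the gap of the dual problem based on the MIDF,
$$\delta(u)=-\ln\Delta^*-\min_xF(x,u).$$
Property P7 below is a descent inequality in the spirit of [BauBT17].

**Proposition 2.** *Under the assumptions of Proposition 1:*

**P6.** *$\ln(1+E(\lambda)/\Delta^*)\le\delta(u)\le E(\lambda)/\Delta^*+k^{-1}D(u,\hat u)$.*

**P7.** *If $|u|,|\hat u|\le R<k/2$, then $k(\delta(u)-\delta(\hat u))\ge\dfrac{k-2R}{k-R}\,D(u,\hat u)$.*

*Proof.* By (3.1),
$$-F(\hat x,u)=\ln\hat\Delta+k^{-1}D(u,\hat u)-t.\tag{3.5}$$
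With P1 this gives $\delta(u)=\ln(1+E(\lambda)/\Delta^*)+k^{-1}[D(u,\hat u)-D(k,kr)]$. The pair $(k,kr)$ is the pair $(|u|,|\hat u|)$ shifted by $k-|u|>0$. Hence $0\le D(k,kr)\le D(u,\hat u)$, and P6 follows.

Let $\hat w$ be the weights of $\hat u$. By Jensen's inequality and (3.4),
$$\sum_{i=0}^m\hat w_i\ln\frac{w_ig_i(x)}{\hat w_ig_i(\hat x)}\le0\qquad\text{on }\Omega_k.$$
Since $\hat w_ig_i(\hat x)/w_i=\hat\Delta$ for $i\ge1$, this says
$$-F(x,\hat u)\le\ln\hat\Delta+\hat w_0\ln(\hat w_0/w_0)=\ln\hat\Delta+D(\hat w_0,w_0)-t.$$
Comparing with (3.5), we get $k(\delta(u)-\delta(\hat u))\ge D(u,\hat u)-D(k-|\hat u|,k-|u|)$. By (2.3) and (2.4),
$$D(k-|\hat u|,k-|u|)\le\frac{(|\hat u|-|u|)^2}{2(k-R)}\le\frac R{k-R}D(u,\hat u).\qquad∎$$

Step number $s\ge1$ of the MCM maps $u^{s-1}$ to $(x^s,u^s)$. We denote its quantities by $\Delta_s,t_s,r_s,\lambda^s$, and put
$$E_s=E(\lambda^s),\qquad D_s=D(u^{s-1},u^s),\qquad\delta_s=\delta(u^s),\qquad\bar x^s=\frac{\sum_{l=1}^s\Delta_l^{-1}x^l}{\sum_{l=1}^s\Delta_l^{-1}}.$$

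## 4. Global Convergence

**Theorem 1.** *Assume A1–A2 and let $u^0$ be admissible. Suppose that either*
$$k>\Delta^*/\tau+\varrho\tag{G}$$
*or*
$$k>2\Big(\sqrt{|q|}+\sqrt{D(q,u^0)}\Big)^2\quad\text{for some }q\in U^*.\tag{L}$$
*Then:*

1. *All $u^s$ are admissible, and $u^s\to\bar u\in U^*$, where $\bar u_B>0$ and $|\bar u|<k/2$.*
2. *$f_0(x^s)\to f^*$ and $E(\lambda^s)=o(1/s)$.*
3. *$f_0(\bar x^s)\le f^*+C/s$ and $f_i(\bar x^s)\ge-C/s$ for $i=1,\dots,m$. In particular $\operatorname{dist}(\bar x^s,X^*)\to0$.*

Condition (G) does not involve $u^0$. Condition (L) shows that any $k>2|q|$ suffices for starts near a dual solution $q$.

We first describe the idea. By P4, the task is to prove $\sum t_s^2<\infty$. The distance $D(q,u^s)$ can grow only at a step where the sum of the multipliers drops sharply. We show that under (G) this growth is more than compensated at the preceding step.

Fix $q\in U^*$ and a number $a\in(0,1/2)$ with $|q|\le ak$. Put $b=1-a$ and $\theta=1-a/b\in(0,1)$. On the interval $(-1,a/b)$ define
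$$\psi(z)=a\ln\frac{a(1+z)}{a-bz},\qquad\chi(z)=z-\psi(z),\qquad\chi_+=\max(\chi,0).$$

The derivative $\psi'(z)=a/[(1+z)(a-bz)]$ is positive, strictly convex and invariant under $z\mapsto-\theta-z$. It equals 1 at $-\theta$ and at $0$. Therefore $\chi$ strictly increases on $[-\theta,0]$ and strictly decreases on $[0,a/b)$. Also $\chi(0)=0$ and $\chi''(0)=(a-b)/a<0$. With $c_0=-\chi(-\theta)>0$ we obtain
$$\chi(z)\le-z^2/C\ \text{ on }[-\theta,a/b),\qquad\chi(z)+\chi(-\theta-z)=-c_0\ \text{ on }(-1,a/b).\tag{4.1}$$

Consider a step from an admissible $u^{s-1}$, and let $\zeta_s=\Delta_s/\Delta^*-1$. By P1, $\zeta_s\ge t_s$. Since $(q,\xi)>-ak$, P3 gives $\zeta_s<a/b$. Apply Jensen's inequality with weights $q_i/(ak)$ at the points $1+\xi_i$ and the remaining weight at the point 1. With P3 this yields
$$\frac1k\sum q_i\ln(1+\xi_i)\le a\ln\Big(1+\frac{(q,\xi)}{ak}\Big)\le-\psi(\zeta_s).$$
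So by P4,
$$k^{-1}[D(q,u^s)-D(q,u^{s-1})]\le\ell_s:=t_s-\psi(\zeta_s)\le\chi(t_s).\tag{4.2}$$

**Lemma 1.** *Let $u^0$ be admissible, and suppose in addition that $\Delta^*/\tau<bk$. Then all $u^s$ are admissible, and for $s\ge1$*
$$t_{s+1}<-\theta\quad\Longrightarrow\quad\ell_s+\chi(t_{s+1})\le\chi_+(t_s)-c_0.\tag{4.3}$$

*Proof.* Let $\sigma_s=|u^s|/k$. If $u^{s-1}$ is admissible, P2 gives
$$\sigma_s<b(1+\zeta_s)<1.\tag{4.4}$$
This proves admissibility by induction.

Write $t=t_s$, $\zeta=\zeta_s$, $T=-t_{s+1}\in(\theta,1)$ and $T'=T-\theta\in(0,a/b)$. By (4.1), $\chi(T')=-c_0-\chi(t_{s+1})$. So we must show
$$\ell_s\le\chi_+(t)+\chi(T').$$
If $\zeta\ge T'$, then $\ell_s\le\chi(\zeta)\le\chi(T')$, and we are done.

Let $\zeta<T'$. Then (4.4) gives $T<\sigma_s<b(1+T')=a+bT$. Hence
$$\frac{\sigma_s}{\sigma_{s+1}}=\frac{\sigma_s}{\sigma_s-T}\ge\frac{a+bT}{a(1-T)}\ge\frac{1+T}{1-T}.$$
By (3.1) and the Cauchy–Schwarz inequality,
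$$\frac{(u^s,f(x^{s+1}))}{\Delta_{s+1}}=\frac1k\sum\frac{(u_i^s)^2}{u_i^{s+1}}-\sigma_s\ge\frac{\sigma_s^2}{\sigma_{s+1}}-\sigma_s=\frac{T\sigma_s}{\sigma_{s+1}}.$$
Now we use P1 for step $s$ at the point $x=x^{s+1}$, together with $\Delta_{s+1}\ge(1-T)\Delta^*$. This gives $1+\zeta\ge(1-T)(1+t)+T(1+T)$, that is,
$$\zeta\ge(1-T)t+T^2.\tag{4.5}$$
Put $\mu=\psi'(T')=\psi'(-T)=a/[(1-T)(a+bT)]$, and note that $\mu(1-T)\le1$. There are two cases.

*Case $-T\le\zeta<T'$.* Here $\psi'\le\mu$ on $[\zeta,T']$. By (4.5) and $T'\le T$ we have $T'-\zeta\le(1-T)(T'-t)$. Hence $\psi(T')-\psi(\zeta)\le T'-t$, which means $\ell_s\le\chi(T')$.

*Case $\zeta<-T$.* Here $t\le\zeta<0$ and $\psi'\ge\mu$ on $[t,\zeta]$. By (4.5), $\zeta-t\ge T^2$. Hence $\ell_s\le\chi(t)-\mu T^2$. On the other hand,
$$-\chi(T')=\int_0^{T'}(\psi'(z)-1)\,dz\le T(\mu-1)\le\mu T^2.$$
So $\ell_s\le\chi(t)+\chi(T')$. ∎

*Proof of Theorem 1.*

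**1) Under (G), $\sum t_s^2<\infty$.** By (2.2) and (G) we can choose $a$ with
$$\varrho/k<a<\min\{1/2,\ 1-\Delta^*/(\tau k)\}.$$
Then Lemma 1 applies. Consider $\Pi_s=k^{-1}D(q,u^s)+\chi_+(t_{s+1})\ge0$. By (4.2),
$$\Pi_s-\Pi_{s-1}\le\ell_s+\chi_+(t_{s+1})-\chi_+(t_s).$$
If $\chi(t_{s+1})\le0$, the right side is nonpositive. If $\chi(t_{s+1})>0$, then $t_{s+1}<-\theta$, and by (4.3) the right side is at most $-c_0$. So the second case occurs only finitely often.

Thus $\ell_s\le\chi(t_s)\le0$ for large $s$. By (4.2) the partial sums of $\sum\ell_s$ are bounded below, so both $\sum\ell_s$ and $\sum\chi(t_s)$ converge. Their terms tend to zero, and (4.3) then forces $t_s\ge-\theta$ for large $s$. Now (4.1) gives $\sum t_s^2<\infty$.

**2) Under (L), $D(q,u^s)$ does not increase and $\sum t_s^2<\infty$.** Put $\eta=\sqrt{D(q,u^0)/k}$ and $R=(\sqrt{|q|}+\eta\sqrt k)^2<k/2$. Let $u>0$ satisfy $D(q,u)\le D(q,u^0)$. By (2.3) and (2.4),
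$$\big|\sqrt{|u|/k}-\sqrt{|q|/k}\big|\le\eta.$$
Hence $|u|\le R$ and $r>w_0>1/2$. Take $a=\max\{1/3,|q|/k\}$. By (4.1) and (4.2), the inequality $D(q,\hat u)\le D(q,u)$ will follow from $r\ge a/b$.

For $a=1/3$ this is already known. Otherwise $|q|=ak$, and (L) says $\eta(2\sqrt a+\eta)<\kappa:=1/2-a$. Therefore $\eta<\kappa$ and $|w_0-b|<\kappa$. Pinsker's inequality, P5 and (2.3) give
$$2(p_0-b)^2\le D(\tilde q,p)\le D(\tilde q,w)\le\eta^2+(w_0-b)^2<2\kappa^2.$$
So $p_0<2b-1/2\le b/(2a)$, where the last inequality is equivalent to $4ab\le1$. Thus $r=w_0/p_0>a/b$.

By induction, $D(q,u^s)$ does not increase and $|u^s|\le R$ for all $s$. Since $\delta_s\ge0$, P7 gives $\sum D_s<\infty$. Then (2.4) gives $\sum t_s^2<\infty$.

**3) Convergence.** In both cases $r_s\to1$, and $\Delta_s$ is bounded by P2. By P4, $\sum E_s<\infty$ and $D(q,u^s)$ converges for every $q\in U^*$. Since $\lambda^s-u^s\to0$, any cluster point $\bar u$ of $u^s$ lies in $U^*$. Then $D(\bar u,u^s)\to0$ along a subsequence, hence along the whole sequence. So $u^s\to\bar u$.

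The boundedness of $D(q^\circ,u^s)$ gives $\bar u_B>0$. Also $|\bar u|\le\varrho<k/2$ under (G), and $|\bar u|\le R<k/2$ under (L).

By P1, $\Delta_s\to\Delta^*$, that is, $f_0(x^s)\to f^*$. Property P7 applies for large $s$, so $\delta_s$ is eventually nonincreasing and $\sum D_s<\infty$. By P6, $\sum\delta_s<\infty$. Hence $\delta_s=o(1/s)$, and by P6 again $E_s=o(1/s)$.

Finally, (3.1) and P3 give
$$k\sum_{l\le s}\frac{f_i(x^l)}{\Delta_l}\ge\ln\frac{u_i^0}{u_i^s}\ge-C,\qquad\sum_{l\le s}\frac{f_0(x^l)-f^*}{\Delta_l}\le\sum_{l\le s}\Big(\frac{t_l^2}{r_l}-t_l\Big)\le C.\tag{4.6}$$
Statement 3 follows from convexity and the boundedness of $\Omega_k$. ∎

**Remark 1.** If $\underline f$ is any lower bound for $f^*$, then by (2.2) every $k>2(f_0(y)-\underline f)/\tau$ satisfies (G). So the barrier parameter can be fixed before the process starts.

## 5. Basic Theorem

We now prove (1.1) without linear independence. The multipliers may be nonunique, so the implicit function theorem used in [Pol97] is not available. We use monotonicity instead.

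**Theorem 2.** *Assume A1, A4 and $J=\emptyset$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that*
$$\max\{\|\hat x-x^*\|,\ \operatorname{dist}(\hat u,U^*)\}\le c\,k^{-1}\Delta^*\operatorname{dist}(u,U^*)\tag{5.1}$$
*for all triples $(y,u,k)$ that satisfy A2 and*
$$\varepsilon\le\Delta^*\le\varepsilon^{-1},\qquad k\ge\varrho+\varepsilon,\qquad u>0,\qquad|u|\le(1-\varepsilon)k,\qquad u_i\ge\varepsilon\ \ (i\in B).$$

For small $\varepsilon$ this domain contains all triples with $u>0$ in the domain of Polyak's Basic Theorem. The result applies, for example, to every strictly feasible linear program with a unique solution, however degenerate the optimal vertex. Indeed, there $J=\emptyset$ by the Goldman–Tucker theorem [GolT56], and $Z=\{0\}$ by uniqueness.

*Proof.* The constants in this proof depend only on the problem and on $\varepsilon$. Put
$$e=\operatorname{dist}(u,U^*),\qquad\Xi=|\xi_B|+k|\lambda_N|.$$
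Note that $|u_N|\le e$ and $|u|\le\varrho+e$.

**1) Reduction.** By P1 and P2, $\varepsilon<r\le C$ and $\varepsilon^2\le\hat\Delta\le C$. Hence $\hat x$ lies in a fixed bounded set, and $p_0=1-|\lambda|/k=w_0/r\ge1/C$. Applying P1 at a fixed Slater point shows that $\hat u$ and $\lambda$ are bounded. So Assertion 2 gives
$$\|\hat x-x^*\|+\operatorname{dist}(\lambda,U^*)\le C\,\Xi/k.\tag{5.2}$$
Moreover,
$$-kt=\sum_{i\in B}\hat u_i\xi_i+\nu,\qquad\nu=|u_N|-|\hat u_N|.\tag{5.3}$$
Thus $|\hat u-\lambda|=|t||\lambda|\le C(\Xi+e)/k$. It remains to prove $\Xi\le Ce$.

**2) A rough bound.** The point $\hat x$ minimizes $L(\cdot,\lambda)$, and $x^*$ minimizes $L(\cdot,q)$ for $q\in U^*$. Adding the two resulting inequalities gives
$$(\lambda-q,\ f(\hat x)-f(x^*))\ge0.\tag{5.4}$$
Take $q=q^\circ$, multiply by $k/\hat\Delta$, and use $(\lambda,\xi)=(|u|-|\hat u|)/r$. We obtain
$$\sum_{i\in B}q_i^\circ(1+\xi_i)+\frac k{\hat\Delta}\sum_{i\in N}\lambda_if_i(x^*)\le|q^\circ|+\frac{|u|}r.$$
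All terms on the left are positive, so $\Xi\le C(1+e)$.

It is therefore enough to treat $e\le e_0$, for a fixed $e_0\in(0,1]$ of our choice. For such $e$ we have $\Xi\le C$, and hence $\hat u_i\ge1/C$ for $i\in B$.

**3) Passive constraints.** We claim that, for $e_0$ small enough,
$$f_i(\hat x)\ge f_i(x^*)/2\qquad(i\in N).\tag{5.5}$$
By (5.2) and $\Xi\le C$, this is true whenever $k$ exceeds some constant $k_1$.

Let $k\le k_1$. From now on $q\in U^*$ is a nearest point to $u$. By (2.3), $D(\tilde q,w)\le Ce$. By P5 and Pinsker's inequality, $|p-w|\le C\sqrt e$. The weights $w_0$ and $w_i$, $i\in B$, are bounded away from zero because $k\le k_1$. So for small $e$ the ratios $w_0/p_0=r$ and $w_i/p_i=r(1+\xi_i)$, $i\in B$, equal $1+O(\sqrt e)$. Also $|\lambda_N|=k|p_N|=O(\sqrt e)$. Thus $\Xi=O(\sqrt e)$, and (5.2) gives (5.5).

By (5.5), $\xi_i\ge k/C$ for $i\in N$. Therefore
$$k|\lambda_N|\le Ce,\qquad0\le\nu\le e.\tag{5.6}$$

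**4) Active constraints.** By (5.4), (5.6) and (5.2),
$$\sum_{i\in B}(q_i-\lambda_i)\xi_i\le\frac k{\hat\Delta}\sum_{i\in N}\lambda_i\,(f_i(\hat x)-f_i(x^*))\le Ce\,\Xi.$$
We substitute $q_i-\lambda_i=(q_i-u_i)+\hat u_i\xi_i+t\lambda_i$ and take $t$ from (5.3). This gives
$$\sum_{i\in B}\hat u_i\xi_i^2-\frac1{kr}\Big(\sum_{i\in B}\hat u_i\xi_i\Big)^2\le Ce\,\Xi.$$
By the Cauchy–Schwarz inequality, the left side is at least $p_0\sum_{i\in B}\hat u_i\xi_i^2\ge|\xi_B|^2/C$. Together with (5.6) this yields $\Xi^2\le Ce\,\Xi$. So $\Xi\le Ce$. ∎

## 6. Rate of Convergence

We show next that the multipliers do not need the second order condition, and that strict complementarity cannot be dropped. Let $\mathcal D(u)=\min_{q\in U^*}D(q,u)$.

**Theorem 3.** *Let the assumptions of Theorem 1 hold.*

1. *If $j\in J$, then $u_j^s\to0$ but $(u_j^s)^{1/s}\to1$, and $\sum_s\operatorname{dist}(x^s,X^*)=\infty$.*
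2. *Under A3, $|u^s-\bar u|=O(1/s)$ and $E(\lambda^s)=O(1/s^2)$. Moreover, $u^s\to\bar u$ R-linearly if and only if $J=\emptyset$.*
3. *Under A4, $\|x^s-x^*\|=O(1/s)$. Moreover, $x^s\to x^*$ R-linearly if and only if $J=\emptyset$.*
4. *Assume A3 and $J=\emptyset$. Fix $y$ and $u^0$, and let $R=\max_{q\in U^*}(\sqrt{|q|}+\sqrt{D(q,u^0)})^2$. There is $c>0$ such that*
$$\mathcal D(u^s)\le c\,k^{-1}\mathcal D(u^{s-1})\qquad\text{for all }k>2R\text{ and }s\ge1.$$
*If A4 also holds, then (5.1) holds at every step, with one constant for all $k>2R$.*

*Proof.*

**1)** For $j\in J$ we have $\bar u_j=0$ and $f_j=0$ on $X^*$. By (4.6), concavity and Theorem 1,
$$\ln\frac{u_j^0}{u_j^s}\le k\sum_{l\le s}\frac{f_j(x^l)}{\Delta_l}\le k\,f_j(\bar x^s)\sum_{l\le s}\Delta_l^{-1}=o(s).$$
The left side tends to $+\infty$, so $(u_j^s)^{1/s}\to1$. The function $f_j$ is Lipschitz on $\Omega_k$, so $f_j(x^l)\le C\operatorname{dist}(x^l,X^*)$. Hence the series of distances diverges.

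**2)** We consider only large $s$. By (2.4), P6 and P7,
$$t_s^2\le CD_s,\qquad D_s\le C(\delta_{s-1}-\delta_s),\qquad E_s\le C\delta_{s-1},\qquad\delta_{s-1}\le C(E_s+D_s).$$
Put $V_s(q)=D(q,u^s)+K\delta_s$. For a large enough constant $K$, these inequalities and P4 give
$$V_{s-1}(q)-V_s(q)\ge\delta_{s-1}/C\qquad\text{for all }q\in U^*.\tag{6.1}$$

Let $q^s\in U^*$ be nearest to $u^s$, and let $e_s=|u^s-q^s|$. Since $u^s=(1+t_s)\lambda^s$, Assertion 1 gives $e_s^2+|u_N^s|\le C(E_s+t_s^2)$. The components of $u_B^s$ stay away from zero, so by (2.3)
$$D(q^s,u^s)\le C(E_s+t_s^2)+|u_J^s|.\tag{6.2}$$
Since $|u_J^s|\le e_s$, we obtain
$$e_s\le C\sqrt{\delta_{s-1}},\qquad V_s(q^s)\le C\delta_{s-1}+|u_J^s|\le C\sqrt{\delta_{s-1}}.\tag{6.3}$$

Let $W_s=\min_{U^*}V_s\ge K\delta_s$. If $J=\emptyset$, then (6.1) and (6.3) give $W_{s-1}-W_s\ge W_s/C$. So $W_s$ and $\delta_s$ tend to zero geometrically.

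In general they give $W_{s-1}-W_s\ge W_s^2/C$. Distinguishing the cases $W_s\ge W_{s-1}/2$ and $W_s<W_{s-1}/2$, we see that $1/W_s-1/W_{s-1}$ is bounded below by a positive constant as long as $W_s>0$. So $W_s=O(1/s)$. Summing (6.1) gives $s\,\delta_{2s}\le CW_s$. Hence $\delta_s$ and $E_s$ are $O(1/s^2)$.

It remains to bound $v=q^s-\bar u$. Suppose $v\ne0$. The function $h(q)=V_s(q)-D(q_B,\bar u_B)$ is nonnegative on $U^*$, because $V_s(q)$ decreases to $D(q_B,\bar u_B)$. It is affine in $q_B$, with coefficients $\ln(\bar u_i/u_i^s)$.

Let $\beta=\frac12\min_{i\in B}\bar u_i$. The set $U^*$ is the intersection of the orthant with an affine space (see the Appendix), and $q^s\to\bar u$. So $q^s+\beta v/|v|\in U^*$ for large $s$. Nonnegativity of $h$ at this point gives
$$\frac\beta{|v|}\sum_{i\in B}v_i\ln\frac{u_i^s}{\bar u_i}\le h(q^s)\le V_s(q^s).$$
Writing $\ln(u_i^s/\bar u_i)=\ln(q_i^s/\bar u_i)+\ln(u_i^s/q_i^s)$, we see that the sum is at least $|v|^2/C-C|v|e_s$. With (6.3) we conclude that
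$$|u^s-\bar u|\le e_s+|v|\le C\sqrt{\delta_{s-1}}.$$
This proves both rates. The necessity of $J=\emptyset$ follows from statement 1.

**3)** By Assertion 2, (3.1) and $\bar u_B>0$,
$$\|x^s-x^*\|\le C\,(|u^s-u^{s-1}|+|u^s-\bar u|).$$
Now apply statements 1 and 2.

**4)** Here the constants do not depend on $k$. Every $q\in U^*$ satisfies (L), so every sequence $D(q,u^s)$ is nonincreasing. Hence $|u^s|\le R$, and taking $q=q^\circ$ shows that $u_i^s\ge1/C$ for $i\in B$. Also $1/2<r_s<3/2$, and $\Delta_s\le2\Delta^*$ by P2. So (6.2) holds uniformly in $k$ and $s$.

Let $q$ attain $\mathcal D(u^{s-1})$. By (2.4),
$$k|t_s|\le|u^s-q|+|u^{s-1}-q|\le C\sqrt{\mathcal D(u^{s-1})}.$$
Then P4 gives $kE_s\le C\mathcal D(u^{s-1})$, and (6.2) gives the required inequality. Finally, all triples $(y,u^s,k)$ lie in the domain of Theorem 2 with one and the same $\varepsilon$. ∎

**Remark 2.** For a linear program $J=\emptyset$. So under A1, A2 and (G) its multipliers converge R-linearly from every admissible start, even when neither the primal nor the dual solution is unique.

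**Remark 3.** Under the assumptions of Theorem 1 and A4, the Hessians $F''_{xx}(x^s,u^{s-1})$ converge to
$$\frac1{\Delta^*}L''_{xx}(x^*,\bar u)+\frac1{(\Delta^*)^2}\sum_{i\in B\cup\{0\}}\bar w_i\,g_i'(x^*)^Tg_i'(x^*),$$
where $\bar w$ are the weights of $\bar u$. Both terms are positive semidefinite, and the kernel of the second is $Z$. So the limit is positive definite. The stable conditioning of the MCM thus needs neither linear independence nor strict complementarity.

## 7. Examples

Write $\Gamma=\Delta^*/\tau$. By (2.2) we always have $\varrho\le\Gamma$. The first two examples show that the threshold $\Gamma+\varrho$ in (G) cannot be lowered for any pair $0<\varrho\le\Gamma$.

**Example 1 ($\varrho=\Gamma$).** Let $f_0(x)=x$, $f_1(x)=x/\varrho$, $y>0$ and $k>\varrho$. Then $U^*=\{\varrho\}$ and $\Gamma=\varrho$. Property P1 forces $\lambda=\varrho$, so $\hat u=\varrho(1+(\hat u-u)/k)$. Equivalently,
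$$\hat u-\varrho=-\frac{\varrho}{k-\varrho}\,(u-\varrho).$$
For $k=2\varrho$, every admissible $u^0\ne\varrho$ generates a cycle of length two. For $\varrho<k<2\varrho$, the error grows until $u^s$ is no longer admissible. So the factor 2 in (L) is also sharp.

The ratio here does not depend on $y$. Hence the lower bound on $\Delta^*$ in Theorem 2 cannot be removed.

**Example 2 ($\varrho<\Gamma$).** Let $\Gamma<k<\Gamma+\varrho$ and $y=1$. Take
$$f_0(x)=x,\qquad f_1(x)=x/\varrho,\qquad f_2(x)=\Gamma^{-1}+\beta(x-1),\qquad k^{-1}<\beta<\Gamma^{-1}.$$
Then $x^*=0$, $U^*=\{(\varrho,0)\}$ and $\Delta^*/\tau=\Gamma$. In the variable $\Delta=1-x$, the condition $g_1>0$ means $\Delta<k/(k-\varrho)$, and $g_2=k/\Gamma-(k\beta-1)\Delta$.

Choose $\Delta_0$ with $k/\Gamma<\Delta_0<k/(k-\varrho)$. Then choose $\beta$ so close to $1/k$ that $\omega=(k\beta-1)\Gamma\Delta_0/k<1$. For $u=(0,k(1-\omega))$ we have
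$$F=-\omega\ln\Delta-(1-\omega)\ln g_2.$$
This function has a nondegenerate minimum at $\Delta=\Delta_0$, inside $\Omega_k$. There $g_2=(1-\omega)k/\Gamma$, so $\hat u_2=\Gamma\Delta_0>k$.

By continuity, $\hat u_2>k$ also for the admissible vectors obtained by making $u_1$ small and positive. From such a start, the MIDF of the second step is unbounded below.

**Example 3.** Assumption A4 cannot be dropped from Theorem 2. Let $f_0=x_1+x_2^4$, $f_1=x_1$ and $f_2=1+x_2$. Then $x^*=0$, $U^*=\{(1,0)\}$ and $J=\emptyset$. Fix $y$ and $k>2$, and let $u=(1,e)$ with $e\to0$. Then $\lambda_2$ has exact order $e$, and P1 gives $4\hat x_2^3=\lambda_2$. So $\|\hat x-x^*\|$ is at least of order $e^{1/3}$. Under (G) the multipliers still converge linearly, by Theorem 3.

## 8. Concluding Remarks

Each hypothesis of the original Basic Theorem now has a definite role. Under A1, A2 and (G), the multipliers converge with no nondegeneracy at all. For data satisfying A3, strict complementarity decides whether their rate is linear. The second order condition serves the primal estimate and the conditioning, and linear independence is not needed.

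The prox-type method (5.12) of [Pol97] is a reformulation of the same multiplier sequence. So Theorem 1 also supplies the convergence conditions asked for there.

Without A4 we have proved primal convergence only in objective value and for the averages $\bar x^s$. We have assumed exact minimization throughout, and have not addressed the complexity of the Newton MCM.

## Appendix

Assume A3 and let $x^*\in X^*$. Let $I$ be any index set with $\{i:f_i(x^*)>0\}\subset I\subset N\cup J$. By the Karush–Kuhn–Tucker conditions,
$$U^*=\{q\ge0:\ L'_x(x^*,q)=0,\ q_I=0\}.$$
Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. Hence for all $\lambda\ge0$,
$$\operatorname{dist}(\lambda,U^*)\le C\,(\|L'_x(x^*,\lambda)\|+|\lambda_I|).\tag{A.1}$$

**Proof of Assertion 1.** Choose $x^*\in X^*$ with $f_N(x^*)>0$, and put $g=L'_x(x^*,\lambda)$. For $\lambda$ in a bounded set, let $M$ bound both $\|g\|$ and the Lipschitz constant of $L'_x(\cdot,\lambda)$ on the unit ball around $x^*$. Then
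$$f^*-E(\lambda)\le L(x^*-g/M,\lambda)\le f^*-(\lambda,f(x^*))-\|g\|^2/(2M).$$
So $|\lambda_N|+\|g\|^2\le CE(\lambda)$. It remains to use (A.1) with $I=N$. ∎

**Proof of Assertion 2.** Put $\eta=|f_B(x)|+|\lambda_{N\cup J}|$. Since $L'_x(x,\lambda)=0$, we have $\|L'_x(x^*,\lambda)\|\le C\|x-x^*\|$. By (A.1) with $I=N\cup J$, it suffices to prove $\|x-x^*\|\le C\eta$.

Suppose this fails. Then along some sequence of pairs,
$$\frac{\eta}{\|x-x^*\|}\to0,\qquad(x,\lambda)\to(\tilde x,\tilde\lambda),\qquad\frac{x-x^*}{\|x-x^*\|}\to z\ne0.$$
In the limit $f_B(\tilde x)=0$, $\tilde\lambda_{N\cup J}=0$, and $\tilde x$ minimizes $L(\cdot,\tilde\lambda)$. Therefore
$$f^*-E(\tilde\lambda)=f_0(\tilde x)=L(\tilde x,q^\circ)\ge f^*.$$
So $\tilde\lambda\in U^*$, and $L(\cdot,q^\circ)$ is constant on the segment $[x^*,\tilde x]$. Each of its convex summands is then affine on the segment, so $f_B=0$ there. Thus $\tilde x-x^*\in Z$, and the quadratic form of $L''_{xx}(x^*,q^\circ)$ vanishes at this vector. By A4, $\tilde x=x^*$.

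Now $f_B(x)=o(\|x-x^*\|)$ gives $z\in Z$, and hence $f_0'(x^*)z=0$. Consequently $L'_x(x^*,\lambda)z=O(\eta)$, and
$$0=L'_x(x,\lambda)z=O(\eta)+(L''_{xx}(x^*,\lambda)(x-x^*),z)+o(\|x-x^*\|).$$
Dividing by $\|x-x^*\|$ and passing to the limit gives $(L''_{xx}(x^*,\tilde\lambda)z,z)=0$, which contradicts A4.

Applying the bound to $x\in X^*$ and $\lambda\in U^*$ shows that $X^*=\{x^*\}$. ∎
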